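# Distribution-Free Stochastic Optimization from One Trajectory of a Vector Autoregressive Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that one trajectory of a vector autoregression determines the conditional law of its next state to accuracy $O(\sqrt{\log n/n})$ on every semialgebraic, or more generally o-minimal, family of events. The bound is uniform over all noise laws, all initial states, and all transition matrices of spectral radius at most one. It gives an ambiguity set whose radius does not depend on the process. The rate is optimal up to the logarithm. The conclusion fails for explosive matrices and for general Vapnik–Chervonenkis classes.

## 1. Introduction

Consider the stochastic program
$$\min_{x\in\mathcal D}\ \mathbb E_{y\sim P}[h(x,y)],$$
where $P$ is known only through data. With $n$ independent observations, the theorem of Vapnik and Chervonenkis (VC) [1] gives a guarantee that asks nothing of $P$. If $h$ is bounded and its level sets form a VC class, all expected costs can be estimated at the rate $n^{-1/2}$. Distributionally robust optimization turns confidence statements of this kind into ambiguity sets [2, 3].

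Dou and Anitescu [4] took up this problem for data from a vector autoregression (VAR)
$$y_{t+1}=Ay_t+\xi_t,\tag{1}$$
in which both the matrix $A$ and the law $F$ of the i.i.d. noise are unknown. The target $P$ is now the conditional law of $y_{n+1}$. They combine a neighborhood of the least squares matrix with a Wasserstein ball around the residuals, obtain a saddle point problem, and propose radii for bounded noise. Their formulation raises a basic question: does the distribution-free guarantee survive the passage from independent data to (1)?

Published results rely on regularity of the process. Müller, Schick, and Wefelmeyer [5] obtain root-$n$ estimates of conditional distribution functions for stationary scalar autoregressions whose noise has finite variance and finite Fisher information. Limit theorems for residuals cover unstable and explosive scalar models under smoothness assumptions [6–8]. Residual-based ambiguity sets [9] and conditionally valid conformal intervals [10] take the accuracy of a fitted model as a hypothesis. Mixing assumptions have been removed for finite Markov chains [11] and for cumulative point prediction in linear systems [12].

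For an arbitrary vector noise law, an accurate regression is not enough. If $F$ is uniform on a circle, then $P$ and any other translate of $F$ disagree completely about the probability of that circle. The location of $P$ must therefore be recovered exactly. A general $F$ may concentrate near many unknown surfaces, at unrelated scales. Moreover, the regressors depend on the earlier noise and need not mix.

Our contribution is to prove that the guarantee does survive, up to a factor $\sqrt{\log n}$. It holds for every nonexplosive VAR and every family of events described by a fixed formula in polynomials, exponentials, and logarithms. The proof has three parts.

1. Learning a translation of $F$ to accuracy $n^{-1/2}$ reduces to learning a translation of a reweighted law to constant accuracy.
2. Constant accuracy needs only a bounded number of transitions. Widely separated transitions behave as if their noise were independent of their regressors.
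3. We try all tuples of transitions of that size and choose among the resulting models on later data.

Several tools are borrowed. Minimum distance estimates and pairwise tests come from [13, 14], and the enumeration of small subsamples follows sample compression [15]. The reweighting is in the spirit of boosting [16]. Bases of maximal volume are the barycentric spanners of [17]. Expressing a state through earlier states is standard in linear prediction [12, 18]. Lemma 5.1 is related to, but does not use, the o-minimal anticoncentration bounds of [19].

## 2. Model and Robust Formulation

We observe $y_1,\dots,y_n\in\mathbb R^d$ from (1). The initial state $y_1$ is arbitrary, and $F$ is any Borel probability law. Write $\rho(A)$ for the spectral radius.

**Assumption 2.1.** $\rho(A)\le e^{1/n}$.

Unit roots and Jordan blocks are allowed, and $\|A\|$ is unrestricted. The noise may be degenerate and need not be centered. Thus intercepts, polynomial trends, seasonal terms, and higher-order autoregressions are covered by enlarging the state.

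Let $G\oplus z$ denote the translate of a law $G$ by $z$. The conditional law of $y_{t+1}$ given $y_1,\dots,y_t$ is
$$P_t=F\oplus Ay_t.$$
For a family $\mathcal S$ of subsets of $\mathbb R^d$, put $\|G-G'\|_{\mathcal S}=\sup_{S\in\mathcal S}|G(S)-G'(S)|$. Given an estimate $\hat P$ of $P_n$, the robust problem is
$$\min_{x\in\mathcal D}\ \sup_{Q\in\mathcal U}\mathbb E_Q[h(x,y)],\qquad \mathcal U=\{Q:\|Q-\hat P\|_{\mathcal S}\le\varepsilon\}.\tag{2}$$

### Tame Families

Fix an o-minimal expansion of the real field [20]. The reader may take "definable" to mean "semialgebraic." By Wilkie's theorem [21], one may also allow $\exp$ and $\log$.

**Definition 2.2.** A family of sets is *tame* if it consists of the fibers $\{u:(p,u)\in E\}$ of one definable set $E$. It is *invariant* if it is closed under translations and complements.

Any finite union of tame families lies in an invariant tame family. We use the following standard facts [14, 20, 22].

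- **(T1)** Definable sets are Borel, and definability is preserved by Boolean operations and real quantifiers. A definable family of nonempty sets admits a definable selection.
- **(T2)** The members of a tame family in $\mathbb R$ are unions of a bounded number of points and intervals.
- **(T3)** Tame families have finite VC dimension. Hence the empirical law $G_l$ of $l$ independent draws from any $G$ satisfies
$$\mathbb E\|G_l-G\|_{\mathcal S}\le C/\sqrt l,\qquad \mathbb P\big(\|G_l-G\|_{\mathcal S}>C/\sqrt l+r\big)\le e^{-2lr^2}.$$
The dual family is also tame. By Sauer's lemma, the points of $\mathbb R^d$ therefore have at most $(2l)^C$ membership patterns in any $l$ sets of $\mathcal S$.

Suprema over tame families are universally measurable, and near-maximizers can be chosen universally measurably. Constants $C$ never depend on $n$, $A$, $F$, or $y_1$.

We also use a consequence of Cramer's rule, obtained by choosing a basis of maximal, or at least half-maximal, volume.

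- **(B)** A bounded set $Z\subset\mathbb R^d$ contains at most $d$ vectors that generate every element of $Z$ with coefficients in $[-2,2]$. If $Z$ is finite, coefficients in $[-1,1]$ suffice.

## 3. Main Result and Decision Guarantees

**Theorem 3.1.** *Let $\mathcal S$ be a tame family in $\mathbb R^d$, and let $0<\delta<1$. There is a constant $C=C(\mathcal S,\delta)$ with the following property. For each $n\ge2$ there are a matrix $\hat A$ and a nonempty set $I\subset\{1,\dots,n-1\}$, both Borel functions of $y_1,\dots,y_n$, such that the empirical law $\hat P$ of the scenarios*
$$y_{t+1}+\hat A(y_n-y_t),\qquad t\in I,$$
*satisfies*
$$\mathbb P\left(\|\hat P-P_n\|_{\mathcal S}\le C\sqrt{\frac{\log n}{n}}\right)\ge1-\delta$$
*for every $F$, every $y_1$, and every $A$ satisfying Assumption 2.1.*

The proof occupies §§4–6.

**Corollary 3.2.** *Let $h:\mathcal D\times\mathbb R^d\to[0,1]$ be definable. In (2), let $\mathcal S$ consist of the sets $\{y:h(x,y)>r\}$, and take $\varepsilon=C\sqrt{\log n/n}$. With probability at least $1-\delta$, simultaneously for all $x$,*
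$$\mathbb E_{P_n}h(x,y)\le\sup_{Q\in\mathcal U}\mathbb E_Qh(x,y)\le\mathbb E_{P_n}h(x,y)+2\varepsilon.$$
*On this event, any minimizer of (2), or of the finite sum $\mathbb E_{\hat P}h(x,y)$, has conditional expected cost within $2\varepsilon$ of the optimum.*

*Proof.* Integration over level sets gives $|\mathbb E_Qh-\mathbb E_{Q'}h|\le\|Q-Q'\|_{\mathcal S}$. By Theorem 3.1, $P_n\in\mathcal U$ with probability at least $1-\delta$. Both claims follow from the triangle inequality. ∎

By (T1), this covers bounded value functions of linear, semidefinite, and polynomial recourse problems. Theorem 3.1 also controls definable chance constraints uniformly over the decision. An example is a portfolio constraint $\sum_ix_i\exp(y^{(i)})\ge r$ when the log prices follow (1).

The same rate holds for the joint conditional law of $(y_{n+1},\dots,y_{n+p})$ with $p$ fixed. Indeed, consecutive blocks of $p$ states form a VAR with spectral radius $\rho(A)^p$, of which we observe $\lfloor n/p\rfloor$ states.

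The theorem concerns what the data determine. Its constant is not explicit, and the estimator compares $n^{O(1)}$ candidates with a large exponent. We do not know whether the factor $\sqrt{\log n}$ can be removed in this generality.

## 4. Translation Inequalities

For an invariant family $\mathcal S$, define
$$\omega_{\mathcal S,G}(z)=\|G\oplus z-G\|_{\mathcal S}.$$
This function is even and subadditive. For any law $H$, matrix $B$, and points $v,v'$, the triangle inequality gives
$$\omega_{\mathcal S,G}\big((B-A)(v-v')\big)\le\|H\oplus Bv-G\oplus Av\|_{\mathcal S}+\|H\oplus Bv'-G\oplus Av'\|_{\mathcal S}.\tag{3}$$

Subadditivity controls integer combinations of translations. Tameness lets us control real combinations. Write $\langle Z\rangle=\operatorname{conv}(Z\cup-Z)$.

**Lemma 4.1.** (Mass near a boundary) *For every invariant tame family $\mathcal S$ there are an invariant tame family $\mathcal S^+\supset\mathcal S$ and a constant $\kappa\ge1$ with the following property. Let $G$ be a law, $Z$ a nonempty finite set, $\Lambda$ a positive integer, and $\gamma=\max_{z\in Z}\omega_{\mathcal S^+,G}(z)$. For each $S\in\mathcal S$ there is $U\in\mathcal S^+$ such that $G(U)\le\kappa\Lambda\gamma$ and $\mathbf 1_S$ is constant on $u+\Lambda\langle Z\rangle$ whenever $u\notin U$.*

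*Proof.* Take a basis of $Z$ as in (B), multiply it by $\Lambda$, and pad it with zeros to obtain $z_1,\dots,z_d$. Put $\Pi_i=\sum_{j\le i}[-1,1]z_j$, so that $\Lambda\langle Z\rangle\subset\Pi_d$. Set
$$U=(S+\Pi_d)\cap(S^c+\Pi_d).$$
The constancy assertion holds. Also, $U$ is covered by the $2d$ sets
$$(E+[-1,1]z_i)\setminus E,\qquad E=S+\Pi_{i-1}\ \text{ or }\ E=S^c+\Pi_{i-1}.\tag{4}$$

For one such $E$, let $V(u)$ be the total variation of $\lambda\mapsto\mathbf 1_E(u+\lambda z_i)$ on $(-\infty,0]$. By (T2), $V$ is bounded by an integer $v$ depending only on $\mathcal S$. By (T1), the sets $U$ and $\{V\ge j\}$, $1\le j\le v$, range over tame families as $S,z_1,\dots,z_d$ vary. Let $\mathcal S^+$ be an invariant tame family containing these families and $\mathcal S$.

The difference $V(u+z_i)-V(u-z_i)$ is the variation on $[-1,1]$. It is nonnegative everywhere and at least one on the set (4). Integrating it against $G$ bounds the mass of that set by
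$$v\,\|G\oplus z_i-G\oplus(-z_i)\|_{\mathcal S^+}\le2v\Lambda\gamma.$$
Summing over the $2d$ sets proves the lemma. ∎

We record three consequences, in the notation of the lemma. First,
$$\omega_{\mathcal S,G}(z)\le\kappa\Lambda\gamma\qquad\text{for }z\in\Lambda\langle Z\rangle.\tag{5}$$
Second, if a law $G'$ satisfies $G'\le LG$ as measures, then $G'(U)\le LG(U)$, so
$$\omega_{\mathcal S,G'}(z)\le\kappa L\,\omega_{\mathcal S^+,G}(z)\qquad\text{for all }z.\tag{6}$$
Third, move each point of an empirical law $G_l$ by its own arbitrary vector in $\Lambda\langle Z\rangle$. Only points in $U$ can enter or leave $S$. The resulting law $G_l'$ therefore satisfies
$$\|G_l'-G\|_{\mathcal S}\le\kappa\Lambda\gamma+2\|G_l-G\|_{\mathcal S^+}.\tag{7}$$

Let $\mathcal S_0$ be an invariant tame family containing the family of Theorem 3.1. Put $\mathcal S_{i+1}=\mathcal S_i^+$ for $0\le i\le3$, with one constant $\kappa$ for all four steps. We abbreviate the corresponding quantities by $\|\cdot\|_i$ and $\omega_{i,G}$, and set $c_0=1/(2d\kappa^2)$.

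The next lemma converts constant accuracy into accuracy $\gamma$. Its index $r$ accommodates directions in which the translation must be exactly zero.

**Lemma 4.2.** (Reweighting) *For every law $F$ and $0<\gamma<1$, there are closed sets $D_1\supset D_2\supset\cdots$ and laws $\tilde F_r\le F/\gamma$ such that*
$$\{z:\omega_{4,\tilde F_r}(z)\le c_0\}\subset D_r,\qquad \omega_{2,F}\le4d\gamma\ \text{ on }\bigcap_rD_r.$$

*Proof.* For each law $G\le F/\gamma$, define the symmetric convex set
$$\Gamma_G=\operatorname{conv}\{z:\omega_{3,G}(z)\le1/(2\kappa)\}.$$
By (5), $\omega_{2,G}\le1/2$ on $\Gamma_G$.

Suppose that $\omega_{2,F}(z)>\gamma$. Then $F(S-z)-F(S)>\gamma$ for some $S\in\mathcal S_2$. Conditioning $F$ on $(S-z)\setminus S$ gives a law $G\le F/\gamma$ with $\omega_{2,G}(z)=1$. Hence
$$\omega_{2,F}\le\gamma\quad\text{on }\bigcap_G\Gamma_G.\tag{8}$$

Let $\mathcal V_r$ be the set of vectors of norm at most $r$ that belong to the polar of some $\Gamma_G$. Put
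$$D_r=\{z:|a^\top z|\le2d\text{ for all }a\in\mathcal V_r\}.$$
Choose $a_1,\dots,a_d\in\mathcal V_r$ as in (B), padding with zeros if needed. Choose $G_i\le F/\gamma$ such that $a_i$ is in the polar of $\Gamma_{G_i}$, and set $\tilde F_r=d^{-1}\sum_iG_i$.

If $\omega_{4,\tilde F_r}(z)\le c_0$, then (6) gives $\omega_{3,G_i}(z)\le1/(2\kappa)$ for every $i$. Thus $|a_i^\top z|\le1$ for every $i$, and $z\in D_r$.

Finally, let $z\in\bigcap_rD_r$. By the bipolar theorem, $z/(2d)$ lies in the closure of every $\Gamma_G$. The origin is in the relative interior of $\Gamma_G$, so $z/(4d)\in\Gamma_G$. Now use (8) and subadditivity. ∎

## 5. Concentration and Decoupling Inequalities

Assumption 2.1 is in force in this section and the next. We first show that a tame event can hardly detect a change in one old noise term.

**Lemma 5.1.** (Influence of an old noise term) *Let $\mathcal E$ be an invariant tame family, and let $2d\le l\le n$. Let $\mu$ be the law of $\zeta=\sum_{j=0}^{l-1}A^j\eta_j$, where the $\eta_j$ are independent with law $F$. If $\eta\sim F$ and $\eta'\sim\tilde F\le F/\gamma$, then*
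$$\mathbb E\,\omega_{\mathcal E,\mu}\big(A^l(\eta'-\eta)\big)\le C_{\mathcal E}\sqrt{\frac{\log l}{\gamma l}}.$$

*Proof.* Let $\nu_j$ be the law of $\zeta-A^j\eta_j$. Then $\nu_j\oplus A^jw$ is the conditional law of $\zeta$ given $\eta_j=w$. Put
$$b_j(w)=\|\nu_j\oplus A^jw-\mu\|_{\mathcal E^+},\qquad \Sigma=\sum_{j<l}\mathbb E\,b_j(\eta_j)^2.$$
Choose $S_j(w)\in\mathcal E^+$ with $(\nu_j\oplus A^jw-\mu)(S_j(w))\ge b_j(w)/2$. Define independent random functions and their means by
$$X_j(u)=b_j(\eta_j)\mathbf 1\{u\in S_j(\eta_j)\},\qquad m_j(u)=\mathbb EX_j(u).$$
By Fubini's theorem, $\mathbb E\,m_j(\zeta)=\mathbb E[b_j(\eta_j)\mu(S_j(\eta_j))]$. Conditioning on $\eta_j$ then gives $\mathbb E[X_j(\zeta)-m_j(\zeta)]\ge\mathbb E\,b_j(\eta_j)^2/2$. Therefore
$$\frac\Sigma2\le\mathbb E\sup_u\sum_{j<l}\big(X_j(u)-m_j(u)\big)\le C\sqrt{\Sigma\log l}.$$
For the last inequality, symmetrize and condition on the $\eta_j$. By (T3), the vector $(X_j(u))_j$ takes at most $(2l)^C$ values, each of squared norm at most $\sum_jb_j(\eta_j)^2$. The maximal inequality for Rademacher sums and Jensen's inequality give the bound. Thus $\Sigma\le C\log l$.

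Since $\mu$ is a mixture of translates of $\nu_j$,
$$\omega_{\mathcal E^+,\mu}\big(A^j(\eta'-\eta)\big)\le\|\nu_j\oplus A^j\eta'-\nu_j\oplus A^j\eta\|_{\mathcal E^+}\le b_j(\eta')+b_j(\eta).$$
Also, $\mathbb E\,b_j(\eta')^2\le\gamma^{-1}\mathbb E\,b_j(\eta)^2$. By the Cauchy–Schwarz inequality,
$$\sum_{j<l}\mathbb E\,\omega_{\mathcal E^+,\mu}\big(A^j(\eta'-\eta)\big)\le2\sqrt{l\Sigma/\gamma}.\tag{9}$$

For each integer $1\le g\le l/d$, the Cayley–Hamilton theorem for $A^g$ gives
$$A^l=\sum_{i=1}^dc_iA^{l-ig},\qquad\sum_i|c_i|\le(1+\rho(A)^g)^d\le e2^d.$$
By (5), $\omega_{\mathcal E,\mu}(A^lz)\le C\sum_{i=1}^d\omega_{\mathcal E^+,\mu}(A^{l-ig}z)$ for every $z$. Take $z=\eta'-\eta$, average over $g$, and apply (9). Each exponent $j<l$ occurs at most $d$ times. ∎

We next describe an experiment used only in the analysis. Fix $k$, an integer $N$ with $n/2\le N<n$, and a law $\tilde F\le\sqrt n\,F$. Draw $\tau_0,\dots,\tau_k$ uniformly from $\{1,\dots,N\}$ and $\xi_1',\dots,\xi_k'$ from $\tilde F$. All draws are independent of each other and of the process. For $i=1,\dots,k$ in turn, overwrite the noise at time $\tau_i$ by $\xi_i'$. Call the resulting trajectory $\tilde y$.

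**Lemma 5.2.** (Decoupling) *The following statements hold as $n\to\infty$, uniformly in $A,F,y_1,\tilde F$, and $N$.*

*(a) The total variation distance between the laws of $\tilde y$ and $y$ tends to zero.*

*(b) For each fixed definable function $\phi$ with finitely many values, uniformly in its parameter $p$,*
$$\mathbb E\,\phi(p;\tilde y_{\tau_0},\dots,\tilde y_{\tau_k},\xi')-\mathbb E\,\phi(p;y_{\tau_0},\dots,y_{\tau_k},\xi')\to0.$$

*Proof.* (a) Overwriting one random coordinate changes the law of the noise sequence by the likelihood ratio $N^{-1}\sum_{t\le N}(d\tilde F/dF)(\xi_t)$. Its variance is at most $\sqrt n/N$. Overwriting is a Markov kernel, so $k$ applications change the law by at most $k(\sqrt n/N)^{1/2}$ in total variation.

(b) With probability $1-o(1)$, the times $\tau_i$ are more than $n^{3/4}+1$ apart. Condition on such times. Make the $k$ replacements in the trajectory one at a time, keeping the argument $\xi'$ of $\phi$ fixed.

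Consider the replacement at $\tau_i$. If there is no later sampled time, nothing changes. Otherwise let $\tau'$ be the next sampled time and put $l=\tau'-\tau_i-1$. Condition on everything except the noise strictly between $\tau_i$ and $\tau'$. That noise contributes to the state at $\tau'$ a vector $\zeta$ with the law $\mu$ of Lemma 5.1.

The earlier sampled states are now fixed. The remaining ones are fixed affine functions of $\zeta+A^lw$, where $w=\xi_{\tau_i}$ before the replacement and $w=\xi_i'$ after it. The preimages of the level sets of $\phi$ under all affine maps lie in one invariant tame family $\mathcal E$. The conditional expectation therefore changes by at most
$$C\,\omega_{\mathcal E,\mu}\big(A^l(\xi_i'-\xi_{\tau_i})\big).$$
By Lemma 5.1, its mean is at most $Cn^{-1/8}\sqrt{\log n}$. ∎

Call $\sum_iw_iv_i$ a *$K$-combination* of the $v_i$ if $\sum_iw_i=1$ and $\sum_i|w_i|\le K$.

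**Lemma 5.3.** (Extrapolation) *For $0<\beta<1$ there is an integer $K=K(\beta)$, depending also on $d$, with the following property. Let $t\le n$ and $L\ge1$ be integers with $2KL<t$. With probability at least $1-\beta$, the state $y_t$ is a $K$-combination of $\{y_s:s\in T\}$, simultaneously for all sets $T$ of times that omit fewer than $L/(2K)$ integers of $[t-2KL,t-L]$.*

*Proof.* Put $q=\lceil2d/\beta\rceil$ and $K=6q2^d$. Fix an integer step $g\in(L,2L]$, and write
$$(\lambda-1)\det(\lambda I-A^g)=\sum_{i=0}^{d+1}c_i\lambda^{d+1-i}.$$
Then $c_0=1$, $\sum_ic_i=0$, and $\sum_i|c_i|\le e2^{d+1}$. Consider
$$z_b=\sum_{i=0}^{d+1}c_i\,y_{t-(b(d+2)+i)g},\qquad 0\le b<q.$$
By the Cayley–Hamilton theorem, the earliest state in each sum cancels when (1) is expanded. The $z_b$ are thus the same function of disjoint blocks of noise, and they are i.i.d.

By (B), at most $d$ of them fail to be combinations of the others with coefficients in $[-1,1]$. By symmetry, $z_0$ fails with probability at most $d/q\le\beta/2$. If it does not fail, solving for $y_t$ expresses it as a $K$-combination of $y_{t-g},\dots,y_{t-Kg}$.

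By Markov's inequality, with probability at least $1-\beta$, at least $L/2$ steps $g$ succeed. Each omitted time belongs to at most $K$ of the progressions. Some successful progression therefore lies in $T$. ∎

## 6. Specification of the Estimator

### 6.1. A List of Matrices

We begin with independent regressors and constant accuracy. Given $0<c<1$, use (T3) to choose $m$ such that every law is within $c$, in $\|\cdot\|_4$, of an empirical law on $m$ points. A *model* is a pair $\theta=(B,H)$ consisting of a matrix and such an empirical law. Models have finitely many real parameters. Put $Q_\theta(v)=H\oplus Bv$.

**Lemma 6.1.** (Independent regressors) *There are an integer $k$ and a definable map $\hat\theta$ from $(\mathbb R^{2d})^k$ to models with the following property. Let $v_0,\dots,v_k$ be i.i.d. with any law, and let $\eta_1,\dots,\eta_k$ be i.i.d. with law $G$, independent of the $v_i$. Let $\theta_0=(A,H_0)$ be a model with $\|H_0-G\|_4\le c$. When computed from the pairs $(v_i,Av_i+\eta_i)$, $1\le i\le k$, the model $\hat\theta$ satisfies*
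$$\mathbb E\|Q_{\hat\theta}(v_0)-Q_{\theta_0}(v_0)\|_4\le3c.$$

*Proof.* By (T1), choose definably a set $Y(\theta,\theta',v)\in\mathcal S_4$ on which $Q_\theta(v)-Q_{\theta'}(v)$ equals its norm. For data $(v_i,u_i)$, define
$$R(\theta)=\max_{\theta',\theta''}\left|\frac1k\sum_{i=1}^k\big(\delta_{u_i}-Q_\theta(v_i)\big)\big(Y(\theta',\theta'',v_i)\big)\right|.$$
This function is definable and has finitely many values. Let $\hat\theta$ be a definable minimizer. Taking $(\theta',\theta'')=(\hat\theta,\theta_0)$ gives
$$\frac1k\sum_{i=1}^k\|Q_{\hat\theta}(v_i)-Q_{\theta_0}(v_i)\|_4\le R(\hat\theta)+R(\theta_0)\le2R(\theta_0).$$

For fixed $\theta',\theta''$, each summand in $R(\theta_0)$ has mean at most $c$ in absolute value. These summands, and the functions $v\mapsto\|Q_\theta(v)-Q_{\theta_0}(v)\|_4$, take values in $m^{-1}\mathbb Z\cap[-1,1]$. Their level sets lie in tame families that do not depend on $k$ or $\theta_0$. Two applications of (T3) bound the desired expectation by $2c+C_m/\sqrt k$. Take $k$ large. ∎

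For $n/2\le N<n$, apply $\hat\theta$ to every $k$-tuple of observed transitions $(y_t,y_{t+1})$ with $t\le N$. Let $\mathcal L$ be the list of the resulting $N^k$ matrices, indexed by the tuples of times.

**Proposition 6.2.** *Let $0<\beta<1$, and construct $\mathcal L$ with $4\sqrt c\le\min(c_0,\beta^2/2)$. For $n\ge n_0(\mathcal S,\beta,c)$, the following holds with probability at least $1-\beta$. There are $B\in\mathcal L$ and $T\subset\{1,\dots,N\}$ such that $|T|\ge(1-\beta)N$ and*
$$\omega_{2,F}\big((B-A)(y_t-y_s)\big)\le\frac{4d}{\sqrt n}\qquad\text{for all }s,t\in T.\tag{10}$$

*Proof.* Apply Lemma 4.2 with $\gamma=n^{-1/2}$. Let $\mathcal A_r$ be the event in the proposition, with (10) replaced by $(B-A)(y_t-y_s)\in D_r$. These events decrease in $r$. Each trajectory has only finitely many pairs $(B,T)$, so on $\bigcap_r\mathcal A_r$ one pair works for every $r$ and satisfies (10). It suffices to prove $\mathbb P(\mathcal A_r)\ge1-\beta$ with $n_0$ independent of $r$.

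Run the experiment of Lemma 5.2 with $\tilde F=\tilde F_r$. Choose an $m$-point law $H_0$ with $\|H_0-\tilde F\|_4\le c$. Conditionally on the original trajectory, the $y_{\tau_i}$ are i.i.d. and independent of $\xi'$. Lemma 6.1 therefore applies to them.

The loss in that lemma is a definable function of $(A,H_0,v_0,\dots,v_k,\eta_1,\dots,\eta_k)$ with finitely many values. By Lemma 5.2(b), its expectation is at most $4c$ for large $n$ when $\tilde y_{\tau_i}$ replaces $y_{\tau_i}$.

Let $(B,H)$ be the model computed from $(\tilde y_{\tau_i},A\tilde y_{\tau_i}+\xi_i')$, $1\le i\le k$. The time $\tau_0$ is independent of this model and of $\tilde y$. Hence
$$\mathbb E\,\frac1N\sum_{t\le N}\|H\oplus B\tilde y_t-H_0\oplus A\tilde y_t\|_4\le4c.$$
Let $T$ consist of the times whose summand is at most $\sqrt c$. By Markov's inequality, $|T|\ge(1-\beta)N$ with probability at least $1-4\sqrt c/\beta\ge1-\beta/2$. For $s,t\in T$, inequality (3) gives
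$$\omega_{4,\tilde F}\big((B-A)(\tilde y_t-\tilde y_s)\big)\le2(\sqrt c+c)\le c_0.$$
Thus these vectors lie in $D_r$.

With probability $1-o(1)$ the $\tau_i$ are distinct. The pairs used above are then transitions of $\tilde y$, so $B$ belongs to the list computed from $\tilde y$. Therefore $\tilde y$ satisfies $\mathcal A_r$ with probability at least $1-\beta/2-o(1)$. Lemma 5.2(a) transfers this bound to $y$. All errors are uniform in $r$. ∎

### 6.2. Selection and Proof of Theorem 3.1

We may assume that $n$ is large, since bounded $n$ is covered by increasing $C$. With $K(\cdot)$ from Lemma 5.3, set
$$K_0=K(\delta/4),\qquad\sigma=\frac1{25K_0^2},\qquad K_1=K(\sigma\delta/8),\qquad\Lambda=(d+1)K_1,$$
$$M=\Big\lfloor\frac n{8K_1}\Big\rfloor,\qquad N=n-1-2M,\qquad\beta=\min\Big(\frac\delta4,\frac1{16K_1^2}\Big).$$
Construct $\mathcal L$ as in Proposition 6.2. Divide the remaining transitions into
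$$I_1=\{N+1,\dots,N+M\},\qquad I_2=\{n-M,\dots,n-1\}.$$
Put $\epsilon=C_1\sqrt{\log n/n}$, where $C_1$ is chosen below.

**Specification of the candidates.** A candidate consists of an entry $B$ of $\mathcal L$ and times $t_0,\dots,t_d\le N$. There are at most $n^{k+d+1}$ candidates, each determined by $y_1,\dots,y_{N+1}$.

A candidate is *active* at $t>N$ if $y_t$ is a $\Lambda$-combination of $y_{t_0},\dots,y_{t_d}$. It is *admissible* if it is inactive at no more than $\sigma M$ times of $I_1\cup I_2$. Let $\hat F$ be the empirical law of its residuals $y_{t+1}-By_t$ at active times in $I_1$, or $\delta_0$ if there are none. Its forecast at $t\in I_2\cup\{n\}$ is
$$Q_t=\hat F\oplus By_t.$$

**Specification of the tests.** For two candidates $Q,Q'$, let $W$ be the set of times in $I_2$ at which both are active and $\|Q_t-Q_t'\|_1>4\epsilon$. At such a time choose $S_t\in\mathcal S_1$, as a definable function of $y_1,\dots,y_t$, with
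$$(Q_t-Q_t')(S_t)=\|Q_t-Q_t'\|_1.$$
Use the complement of $S_t$ for the reversed pair. Say that $Q$ *beats* $Q'$ if $|W|>\sigma M$ and
$$\sum_{t\in W}\Big(\mathbf 1\{y_{t+1}\in S_t\}-\tfrac12(Q_t+Q_t')(S_t)\Big)>0.\tag{11}$$
Reversing the pair changes the sign of this sum.

Select the first admissible candidate $\hat Q$ that is beaten by none. Let $\hat A$ be its matrix and $I$ its active times in $I_1$, so that $\hat P=\hat Q_n$. If there is no such candidate, take $\hat A=0$ and $I=\{1\}$.

*Proof of Theorem 3.1.* We proceed in four steps.

*Step 1: concentration for all candidates.* Whether a given candidate is active at $t$ is decided before $\xi_t$ is drawn. Its noise terms at successive active times therefore form an initial segment of an i.i.d. sequence with law $F$. Apply (T3) with a union bound over candidates and segment lengths. With probability $1-o(1)$, every candidate with at least $M/2$ active times in $I_1$ satisfies
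$$\|F_{\rm act}-F\|_2\le C\sqrt{\log n/n},\tag{12}$$
where $F_{\rm act}$ is the empirical law of the noise at those times.

Similarly, $S_t$ and the event $\{t\in W\}$ are determined at time $t$. By Azuma's inequality, with probability $1-o(1)$, every pair satisfies
$$\Big|\sum_{t\in W}\big(\mathbf 1\{y_{t+1}\in S_t\}-P_t(S_t)\big)\Big|\le C\sqrt{n\log n}.\tag{13}$$
The constants in (12) and (13) do not depend on $C_1$.

*Step 2: one admissible candidate is accurate.* With probability at least $1-\delta/4$, there is a pair $(B^*,T)$ as in Proposition 6.2.

Apply Lemma 5.3 with $K_1$ and $L=2M$ at each $t\in I_1\cup I_2$. The corresponding windows lie in $[1,N]$, and $T$ omits at most $\beta N<M/K_1$ times there. The expected number of $t$ at which the event of that lemma fails is at most $\sigma\delta M/4$. With probability at least $1-\delta/4$, it fails at no more than $\sigma M$ times. At all other times, $y_t$ is a $K_1$-combination of states indexed by $T$.

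Apply (B) to the vectors $(1,y_s)$, $s\in T$. We obtain $t_0,\dots,t_d\in T$ such that every $y_s$ with $s\in T$ is a $(d+1)$-combination of the $y_{t_i}$. The candidate $Q^*$ given by $B^*$ and these times is therefore admissible.

Put
$$z_t=(A-B^*)(y_t-y_{t_0}),\qquad Z=\{z_{t_0},\dots,z_{t_d}\}.$$
By (10), $\omega_{2,F}\le4d/\sqrt n$ on $Z$. At every active time, $z_t\in\Lambda\langle Z\rangle$ and
$$y_{t+1}-B^*y_t=\xi_t+z_t+(A-B^*)y_{t_0}.$$
Inequalities (7) and (12) give
$$\|\hat F^*-F\oplus(A-B^*)y_{t_0}\|_1\le C\sqrt{\log n/n}.$$
After translation by $B^*y_t$, the two laws become $Q_t^*$ and $P_t\oplus(-z_t)$. By (5), for $C_1$ sufficiently large,
$$\|Q_t^*-P_t\|_1\le\epsilon\qquad\text{at every active }t\in I_2.\tag{14}$$

*Step 3: the selected candidate is accurate at most times.* Compare $Q^*$ with any candidate $Q'$. By (14), for $t\in W$,
$$P_t(S_t)-\tfrac12(Q_t^*+Q_t')(S_t)\ge\epsilon.$$
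If $|W|>\sigma M$, then (13) bounds the sum in (11) below by $\epsilon\sigma M-C\sqrt{n\log n}$. This is positive for $C_1$ sufficiently large.

Thus $Q^*$ beats every candidate for which $|W|>\sigma M$, and it is beaten by none. In particular, $\hat Q$ exists, and its comparison with $Q^*$ has $|W|\le\sigma M$. Both candidates are admissible. Hence
$$\|\hat Q_t-P_t\|_1\le5\epsilon\qquad\text{for all }t\in T',\tag{15}$$
where $T'\subset I_2$ omits at most $3\sigma M$ times of $I_2$.

*Step 4: passage to time $n$.* Apply Lemma 5.3 at $t=n$, with $K_0$ and $L=\lfloor M/(2K_0)\rfloor$. Its window lies in $I_2$, and $3\sigma M<L/(2K_0)$ for large $n$. Outside an event of probability $\delta/4$, the state $y_n$ is therefore a $K_0$-combination of states indexed by $T'$.

Fix $s\in T'$. By (3) and (15), $\omega_{1,F}((\hat A-A)(y_t-y_s))\le10\epsilon$ for all $t\in T'$. Inequality (5) now gives
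$$\|\hat Q_n-P_n\|_0\le\|\hat Q_s-P_s\|_0+\omega_{0,F}\big((\hat A-A)(y_n-y_s)\big)\le(5+10\kappa K_0)\epsilon.$$
The total failure probability is at most $3\delta/4+o(1)$, which is below $\delta$ for large $n$. ∎

## 7. Lower Bounds

**Theorem 7.1.** *There is an absolute constant $c>0$ such that the following statements hold for every $n\ge2$ and every estimator $\hat P$.*

*(a) Let $d=1$, let $\mathcal S$ be the half-lines, and let $\alpha\ge0$. For some process with standard normal noise and $|A|\le e^\alpha$, with probability at least $1/3$,*
$$\|\hat P-P_n\|_{\mathcal S}\ge c\min\big(1,\sqrt{\alpha+1/n}\big).$$

*(b) Let $d=2$ and $S=\mathbb R\times(\mathbb Z+[0,1/2))$. For some process with bounded noise and $A^2=0$, with probability at least $1/2$,*
$$|\hat P(S)-P_n(S)|\ge1/5.$$

*(c) Let $d=2$, let $\mathcal S$ be the half-planes, and let $0<\delta\le1/3$. For some process with $A^2=0$, with probability greater than $\delta$,*
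$$\|\hat P-P_n\|_{\mathcal S}\ge c\min\big(1,(n\delta)^{-1/2}\big).$$

*Proof.* (a) Put $a=e^\alpha$ and $b=\frac12(\sum_{j=0}^{n-2}a^{2j})^{-1/2}$. Compare the coefficients $a$ and $a-b/y_1$ as $y_1\to\infty$. The Kullback–Leibler divergence between the laws of the data is
$$\frac{b^2}{2y_1^2}\sum_{t<n}\mathbb E\,y_t^2\longrightarrow\frac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4+o(1)$.

For the same data, the two conditional means differ by $by_n/y_1$. This converges in probability to $ba^{n-1}\ge\frac12\max(2\alpha,1/n)^{1/2}$. With probability $1-o(1)$, the two conditional laws are therefore at least $2c\min(1,\sqrt{\alpha+1/n})$ apart. The probabilities of missing them by at least half this distance sum to at least $3/4-o(1)$.

(b) Choose distinct primes $p_1,\dots,p_L>L$, and let $\Pi$ be their product. Write $y_t=(u_t,w_t)$, with $y_1=0$. Let $u_{t+1}$ be uniform on $\{1/p_1,\dots,1/p_L\}$, and set
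$$w_{t+1}=au_t+J_t+V_t.$$
Here $J_t$ is uniform on $\{1,\dots,L\Pi\}$, $V_t$ is uniform on $[0,1/2)$, and all draws are independent. Give $a$ the uniform prior on $\{1,\dots,\Pi\}$.

Replacing each $au_t$ by its fractional part changes the joint law of $a$ and the data by at most $n/L$ in total variation. With probability at least $1-n/L$, the value $u_n$ has not occurred earlier. In the modified experiment, the Chinese remainder theorem then shows that, given the data, the fractional part $\varphi$ of $au_n$ is uniform on the multiples of $u_n$ in $[0,1)$.

Since $P_n(S)=|1-2\varphi|$, any estimate is within $1/5$ of it with probability at most $2/5+O(n/L)$. Take $L$ large, and choose a value of $a$ whose error probability is at least the prior average.

(c) Take $y_1=0$. Let the $u_{t+1}$ be independent Bernoulli variables with mean $3\delta$, and let $w_{t+1}=au_t+\eta_t$ with independent standard normal $\eta_t$. Compare $a=0$ with $a=(12n\delta)^{-1/2}$, conditionally on $u_n=1$. The divergence is at most $1/8$, and the conditional means differ by $(12n\delta)^{-1/2}$. As in (a), one of the two conditional error probabilities is at least $3/8$. The conditioning event has probability $3\delta$. ∎

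Part (a) shows that the rate in Theorem 3.1 is optimal up to $\sqrt{\log n}$. It also locates the boundary of the result. If $\rho(A)\le e^{\alpha_n}$ with $\alpha_n\ge0$, we may apply Theorem 3.1 to the last $\min(n,\lfloor1/\alpha_n\rfloor)$ observations. Hence the conditional law can be learned uniformly over these processes, on every tame family, if and only if $\alpha_n\to0$.

Parts (b) and (c) mark two differences from independent sampling. The translates of the set in (b) have VC dimension two, so tameness cannot be replaced by finite VC dimension, even for translation-invariant families. By (c), a universal radius must grow at least like $\delta^{-1/2}$, whereas independent data require only $\sqrt{\log(1/\delta)}$.
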